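\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\def\ep{\hbox{ }\hfill$\Box$\medskip}
\def\R{\mathbb{R}}
\def\A{\mathscr{A}}

\begin{document}

\title{Polynomial-Time Recovery in Sparse Bilinear Least Squares Problems from the Minimal Number of Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many bilinear measurements are needed to recover, up to scaling, every pair of an $s$-sparse vector in $\R^m$ and a $t$-sparse vector in $\R^n$, where $m>2s$ and $n>2t$. The answer is exactly $2(s+t)-2$, and it does not change when recovery must take polynomial time. The lower bound is topological. It holds for all continuous measurements, even if the signals are nonnegative. For the upper bound we construct $2(s+t)-2$ measurements of blind deconvolution type, with rational entries of polynomial bit length, and a deterministic polynomial-time algorithm that recovers all sparse pairs from them. No assumption is made on the signs or magnitudes of the entries. Together these results are the bilinear counterpart of the classical theorem that $2s$ linear measurements are necessary for $s$-sparse recovery and sufficient for Prony's method.
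\vspace{3mm}

\noindent{\bf Key words:}\hspace{2mm} Bilinear least squares problem, sparsity constraint, identifiability, blind deconvolution, Reed--Solomon decoding, lattice reduction
\vspace{3mm}

\noindent{\bf AMS subject classifications:}\hspace{2mm} 90C26, 94A12, 68W30, 57Q35
\end{abstract}

\section{Introduction}

Sparse signal recovery starts from the problem
\[
\min_{x\in\R^m}\{\|Ax-b\|^2:\ \|x\|_0\le s\},
\]
where $A\in\R^{l\times m}$ and $\|x\|_0$ counts the nonzero entries of $x$. For this problem the smallest possible number of measurements is known. Let $m\ge2s$. If every $s$-sparse $x$ is the only optimal solution for the data $b=Ax$, then $l\ge2s$. Conversely, a Vandermonde matrix with $2s$ rows has this property, and Prony's method computes the solution in polynomial time (see \cite[Chapter 2]{FR}). Thus efficiency costs no extra measurements when the matrix can be designed.

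This paper proves the corresponding theorem for the sparse bilinear least squares problem
\begin{equation}\label{model}
\begin{array}{cl}
\min & \frac12\|\A xy-b\|^2\\
\mbox{s.t.} & \|x\|_0\le s,\ \|y\|_0\le t,\ \mbox{the first nonzero entry of $x$ is $1$}.
\end{array}
\end{equation}
Here $\A=(a_{ijk})\in\R^{l\times m\times n}$, $(\A xy)_i=\sum_{j,k}a_{ijk}x_jy_k$, $1\le s<m$ and $1\le t<n$. Deng, Huang and Zhao \cite{DHZ} established a hierarchy of necessary optimality conditions for (\ref{model}). They normalize $x$ to remove the scaling ambiguity of the solution, and they name numerical methods as the next goal. Necessary conditions leave two basic questions open. How many measurements make every signal the unique optimal solution for its own data? Can that solution then be computed efficiently? The following case is of particular interest.

\begin{example}\label{ex}
(Blind deconvolution) Let $H\in\R^{l\times m}$ and $G\in\R^{l\times n}$, and let $\odot$ be the entrywise product. The choice $a_{ijk}=H_{ij}G_{ik}$ gives $\A xy=(Hx)\odot(Gy)$. This is the form that a convolution of two signals, each sparse in a dictionary, takes in the frequency domain.
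\end{example}

The first question has been studied over the complex numbers. Li, Lee and Bresler \cite{LLB} showed that any number of generic blind deconvolution measurements above $2(s+t)$ suffices. Kech and Krahmer \cite{KK} lowered this to $2(s+t)-2$. They also proved that this number is necessary for complex signals if the inverse map is required to be Lipschitz. Their lower bound uses the intersection theorem for complex projective varieties, which does not apply to the real problem (\ref{model}). Such bounds can in fact fail over $\R$: Xu \cite{Xu} found $11$ measurements that determine all real $4\times4$ matrices of rank one, while $12$ are needed in the complex case.

These results give no algorithm. For Gaussian tensors, sparse power factorization needs $s+t$ measurements up to a logarithmic factor, provided the signals have dominant entries \cite{LWB,GKS}. Nested designs avoid this restriction by separating sparse recovery from low-rank recovery \cite{BR,FGJR}. The smallest count for efficient recovery of all signals that we can extract from the literature comes from such a design. One compresses $x$ and $y$ by Vandermonde matrices to lengths $2s$ and $2t$, and applies the rank-one recovery scheme of Forbes and Shpilka \cite{FS}. This takes $4(s+t)-4$ measurements, twice the number in \cite{KK}.

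We answer both questions. The contributions are as follows.
\begin{itemize}
\item If $m>2s$ and $n>2t$, then $2(s+t)-2$ real measurements are necessary (Theorem \ref{thm-lower}). No stability assumption is needed. The bound holds for arbitrary continuous measurements of $xy^\top$, even when $x$ and $y$ are nonnegative.
\item For all $s<m$ and $t<n$, we construct a tensor with exactly $2(s+t)-2$ measurements from which every signal is recovered in polynomial time (Theorem \ref{thm-upper}). The tensor has the form of Example \ref{ex}, and running time is counted in bit operations.
\item The recovery error is proportional to the noise, and rational signals are recovered exactly from noiseless data (Corollary \ref{cor}).
\end{itemize}
The algorithm is for a designed tensor, and we make no claim about prescribed ones such as Gaussian tensors. Our bound on noise amplification is exponential in a power of $m+n$. It shows that polynomially many digits of the data suffice, and is not meant as a guarantee for practical noise levels.

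Several ideas come from earlier work. The lower bound follows the strategy of M.~Skopenkov \cite{Sk} for products of graphs, which is to find cycles that meet at a single vertex with odd intersection number. Its case $s=t=2$ is essentially the theorem of Ummel \cite{Um} that $K_5\times K_5$ does not embed in $\R^4$. Measuring a rank-one matrix through products of polynomials appears in \cite{FS}. Our algorithm uses the Berlekamp--Welch decoder \cite{WB} and van Hoeij's lattice method for recombining the factors of a polynomial, in its logarithmic derivative form \cite{vH,BHKS}. The new ingredient is a way to make the same measurements first determine a product of two polynomials and then determine its factors.

Section \ref{sect2} fixes notation and lists the results that we quote. Section \ref{sect3} proves the lower bound, constructs the tensor and analyzes the algorithm. Section \ref{sect4} concludes.

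\section{Preliminaries}\label{sect2}

Throughout the paper,
\[
N:=m+n,\quad D:=N-2,\quad d:=s+t-1,\quad I:=\{1,\ldots,N\},\quad M:=2^{7N^2}.
\]
Thus $N\ge4$, $d+1\le D$ and $2(s+t)-2=2d$. The elements of $I$ are called \emph{nodes}. Let $F$ be the feasible set of (\ref{model}), and let $\Sigma:=\{xy^\top:(x,y)\in F\}$.

\begin{definition}
The tensor $\A$ is identifiable if every $(x,y)\in F$ with $y\ne0$ is the only optimal solution of (\ref{model}) for $b=\A xy$.
\end{definition}

A pair $(x,y)\in F$ with $y\ne0$ is determined by $xy^\top$, whose first nonzero row is $y^\top$. Hence $\A$ is identifiable if and only if the linear map $xy^\top\mapsto\A xy$ is injective on $\Sigma$.

We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix, and the Euclidean norm of the coefficient vector of a polynomial. Let $\mathcal P_k$ be the space of real polynomials of degree less than $k$. For $p\in\mathcal P_m$ and $q\in\mathcal P_n$, the outer product of the coefficient vectors is denoted by $p\otimes q$, so that $\|p\otimes q\|=\|p\|\|q\|$.

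A \emph{moderate constant} is a number $2^{N^c}$, where the positive integer $c$ is independent of $m,n,s,t$ and the data. Sums, products and $N$-th powers of moderate constants are bounded by moderate constants, and so is $M$. The letter $K$ denotes a moderate constant that may change between occurrences; those with subscripts are fixed. These constants never depend on the small parameters $\delta,\eta,\varepsilon$ of the proof in which they occur. A parameter is \emph{small enough} if it is at most the reciprocal of a suitable moderate constant.

\begin{lemma}\label{lem-poly}
Let $f,f_1,f_2$ be complex polynomials of degree at most $k\le2N$.
\begin{itemize}
\item[(i)] $K^{-1}\|f_1\|\|f_2\|\le\|f_1f_2\|\le K\|f_1\|\|f_2\|$.
\item[(ii)] There is a moderate constant $K_0$ such that every set $P\subseteq\{1,\ldots,N+M\}$ with $k+1$ elements satisfies
\[
K_0^{-1}\|f\|\le\max_{z\in P}|f(z)|\le K_0\|f\|.
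\]
In particular, $|f(z)|<\|f\|/K_0$ holds for at most $k$ of the integers $1,\ldots,N+M$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} The Mahler measure $\mathfrak m$ is multiplicative and satisfies $2^{-\deg f}\|f\|\le\mathfrak m(f)\le\|f\|$. This gives (i). The upper bound in (ii) is immediate. The lower bound follows from Lagrange interpolation, since each Lagrange polynomial of $P$ has norm at most $(1+N+M)^k$. \ep

We quote the following classical results.

\begin{lemma}\label{lem-quoted}
\begin{itemize}
\item[(i)] (Borsuk; \cite[Proposition 2B.6]{Ha}) For $r\ge1$, an odd continuous map $S^r\to S^r$ has odd degree.
\item[(ii)] (\cite{Wa}, \cite[Section 6.2]{Ma}) A family of $M$ real polynomials of degree at most $\Delta$ in $k\le M$ variables, where $\Delta\ge1$, takes at most $(50\Delta M)^k$ sign vectors in $\{-1,0,1\}^M$.
\item[(iii)] (\cite[Appendix A]{Os}) Let two monic polynomials of degree $D$ have coefficients of modulus at most $R$, where $R\ge1$, and let corresponding coefficients differ by at most $\delta$. Then their roots can be paired so that paired roots differ by at most $8DR\,\delta^{1/D}$.
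\item[(iv)] (\cite{Pa}) The roots of a rational polynomial, with multiplicities, can be approximated within $2^{-k}$ in time polynomial in $k$ and the input length.
\item[(v)] (\cite{Ba}) Given a rational basis of a lattice of rank $D$ and a rational target, one can find in polynomial time a lattice point whose distance to the target is at most $2^{D/2}$ times the minimum.
\end{itemize}
\end{lemma}

\section{Identifiability and polynomial-time recovery}\label{sect3}

We first show that $2d$ measurements are necessary. The remaining subsections, which do not depend on the first, show that $2d$ measurements allow efficient recovery.

\subsection{A lower bound on the number of measurements}

Let $C_s$ be the set of nonnegative $s$-sparse vectors in $\R^{2s+1}$ whose entries sum to one. It is the $(s-1)$-skeleton of a simplex with $2s+1$ vertices. The cells of $C_s\times C_s$ are the products of two faces. All chains in this subsection have coefficients modulo $2$.

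\begin{lemma}\label{lem-cycle}
There is a cycle $Z_s=E_s+E_s'$ of dimension $2s-2$ in $C_s\times C_s$ with the following properties.
\begin{itemize}
\item[(i)] Every cell of $E'_s$ is a product of two disjoint faces.
\item[(ii)] The union $|E_s|$ of the cells of $E_s$ is homeomorphic to a closed ball of dimension $2s-2$. Under this homeomorphism the exchange $(x,x')\mapsto(x',x)$ becomes the antipodal map, and the center is the only point with $x=x'$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} Put $a:=s-1$ and $V:=\{1,\ldots,2a+1\}$. Label the vertices by $\{0\}\cup V\cup\{\infty\}$, and identify a simplex with its vertex set. Define
\[
Z_s:=\sum_{\tau\subseteq V,\ |\tau|=a}\partial\big(\{0\}\cup(V\setminus\tau)\big)\times\partial\big(\{0,\infty\}\cup\tau\big).
\]
Each summand is a product of two $a$-dimensional cycles of $C_s$, so $Z_s$ is a cycle. The two factors of a summand share only the vertex $0$. Let $E_s$ be the part of $Z_s$ made of cells whose two faces both contain $0$, and let $E_s'$ be the rest. Then (i) holds.

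Two kinds of cells can contribute to $E_s$. A cell $(\{0\}\cup\sigma)\times(\{0\}\cup\tau)$, where $\sigma$ and $\tau$ are disjoint $a$-subsets of $V$, occurs once. A cell $(\{0\}\cup\sigma)\times(\{0,\infty\}\cup\tau')$, where $\sigma,\tau'\subseteq V$ are disjoint and have sizes $a$ and $a-1$, occurs once for each element of $V\setminus(\sigma\cup\tau')$. There are two such elements, so these cells cancel. Hence $E_s$ is the sum of the cells of the first kind.

For $(x,x')\in|E_s|$, let $v\in\R^V$ be the restriction of $x-x'$ to $V$. The positive and negative parts $v_+$ and $v_-$ are the restrictions of $x$ and $x'$. This identifies $|E_s|$ with
\[
\{v\in\R^{V}:\ {\rm median}(v)=0,\ \max(\|v_+\|_1,\|v_-\|_1)\le1\}.
\]
The exchange becomes $v\mapsto-v$, and $x=x'$ means $v=0$. The vectors of median zero project homeomorphically onto $\R^V/\R(1,\ldots,1)\cong\R^{2a}$, and the projection commutes with scalar multiplication. The function $\max(\|v_+\|_1,\|v_-\|_1)$ is continuous, even, positively homogeneous and positive for $v\ne0$. A radial rescaling now gives (ii). \ep

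\begin{theorem}\label{thm-lower}
Let $m>2s$ and $n>2t$, and let $\Sigma_+$ be the set of nonnegative matrices in $\Sigma$. If $\Phi:\Sigma_+\to\R^l$ is continuous and injective, then $l\ge2(s+t)-2$. In particular, every identifiable tensor has $l\ge2(s+t)-2$.
\end{theorem}

\noindent{\bf Proof.} If $s=t=1$, then $\Sigma_+$ contains three rays with a common origin, so it has no continuous injection into $\R$. Otherwise $r:=2d-2$ is positive. Suppose that $l\le r+1$. After appending zero coordinates we may assume $l=r+1$.

Regard $C_s$ and $C_t$ as subsets of $\R^m$ and $\R^n$. Put $Y:=C_s\times C_s\times C_t\times C_t$ and $T:=[-1,1]$, and define $\varphi:Y\times T\to\R^{r+1}$ by
\[
\varphi(x,x',y,y',\lambda):=\Phi\big((1+\lambda)xy^\top\big)-\Phi\big((1-\lambda)x'y'^\top\big).
\]
The entries of $xy^\top$ sum to one, and its row and column sums give $x$ and $y$. Since $\Phi$ is injective, $\varphi$ vanishes exactly where $\lambda=0$, $x=x'$ and $y=y'$. Let $W$ be the complement of this zero set, and let $\bar\varphi:=\varphi/\|\varphi\|:W\to S^r$.

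Write the $r$-cycle $Z:=Z_s\times Z_t$ as $E+E'$ with $E:=E_s\times E_t$. By Lemma \ref{lem-cycle}(i), the chain $E'\times T$ lies in $W$. By Lemma \ref{lem-cycle}(ii), $|E|\times T$ is an $(r+1)$-ball in which $\varphi$ vanishes only at the center. The chain $\partial(E\times T)$ is the fundamental cycle of its boundary sphere. The map
\[
(x,x',y,y',\lambda)\mapsto(x',x,y',y,-\lambda)
\]
is antipodal on this sphere and changes the sign of $\varphi$. By Lemma \ref{lem-quoted}(i), $\bar\varphi$ sends $\partial(E\times T)$ to the nonzero class of $H_r(S^r;\mathbb Z_2)$.

On the other hand, $Z$ is a cycle, so
\[
\partial(E\times T)=Z\times\{1\}+Z\times\{-1\}+\partial(E'\times T).
\]
The last term is a boundary in $W$. On $Y\times\{1\}$ we have $\varphi=\Phi(2xy^\top)-\Phi(0)$, so $\bar\varphi$ factors there through $C_s\times C_t$. This complex has dimension $r/2<r$. Hence $\bar\varphi$ sends $Z\times\{1\}$ to the zero class, and the same holds for $Z\times\{-1\}$. This is a contradiction. \ep

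\subsection{The measurement tensor}

For $x\in\R^m$ and $y\in\R^n$, define $p_x\in\mathcal P_m$ and $q_y\in\mathcal P_n$ by
\[
p_x(i)=x_i\quad(1\le i\le m),\qquad q_y(m+i)=y_i\quad(1\le i\le n).
\]
By Lemma \ref{lem-poly}(ii), the linear maps $x\mapsto p_x$, $y\mapsto q_y$, $xy^\top\mapsto p_x\otimes q_y$ and their inverses have norm at most $K$. Call $h\in\mathcal P_{D+1}$ \emph{sparse} if it is nonzero at no more than $d+1$ nodes. For $(x,y)\in F$, the product $p_xq_y$ is sparse.

Given points $\zeta_1,\ldots,\zeta_{2d}$ in $\Omega:=\{N+1,\ldots,N+M\}$ and a number $\varepsilon\in(0,1)$, define $\A$ by
\begin{equation}\label{design}
(\A xy)_j:=\big(p_x(\zeta_j)+\varepsilon^jp_x'(\zeta_j)\big)\,q_y(\zeta_j),\qquad j=1,\ldots,2d.
\end{equation}
This tensor has the form of Example \ref{ex}.

The idea behind (\ref{design}) is as follows. To leading order, the data are $2d$ values of the sparse polynomial $h=p_xq_y$. They determine $h$ approximately, but they do not tell which roots of $h$ belong to $p_x$. Suppose that $h$ turns out to be visibly nonzero at $g$ nodes. Once these nodes are known, the measurements with $j\ge g$ suffice to compute $h$ again, now with error of order $\varepsilon^g$. The first $g-1$ measurements then reveal $g-1$ values of $p_x'q_y$. At the same time, $h$ is close to a polynomial with $N-g$ roots at known nodes and only $g-2$ other roots. So the new values always outnumber the free roots by one, and this will be enough to separate the two factors.

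To state the property of the points that we need, let $U\subseteq I$ have $g$ elements, where $2\le g\le d+1$, and let $\xi\in U$. For $w\in\mathbb C^D$ and $c\in\mathbb Z^D$, put
\begin{equation}\label{Q}
Q_{w,c}(z):=\sum_{i=1}^Dc_iw_i\prod_{k\ne i}\big(1+w_k(z-\xi)\big).
\end{equation}

\begin{definition}
A vector $w\in\mathbb C^D$ is admissible for $(U,\xi)$ if $N-g$ of its entries are the numbers $1/(\xi-i)$, $i\in I\setminus U$, and its other $g-2$ entries form a multiset that is closed under complex conjugation.
\end{definition}

\begin{lemma}\label{lem-points}
Let $\zeta_1,\ldots,\zeta_{2d}$ be independent and uniform in $\Omega$. With probability at least $1-2^{-N^2}$, they are distinct and have the following properties.
\begin{itemize}
\item[(P1)] For all sparse $h_1$ and $h_2$, one has $\|h_1-h_2\|\le K\max_{j}|h_1(\zeta_j)-h_2(\zeta_j)|$.
\item[(P2)] For all $(U,\xi)$ as above, all admissible $w$, and all $c\in\mathbb Z^D$ with $\|c\|_\infty\le4^N$, one has $\|Q_{w,c}\|\le K_0\max_{j<g}|Q_{w,c}(\zeta_j)|$.
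\end{itemize}
\end{lemma}

\noindent{\bf Proof.} Two of the points coincide with probability at most $2N^2/M$.

For $\Gamma\subseteq I$ with $|\Gamma|=d+1$, the polynomials in $\mathcal P_{D+1}$ that vanish on $I\setminus\Gamma$ form a space of dimension $d$. Let $\mathcal V$ be the sum of two such spaces, so that $\dim\mathcal V\le2d$. Reveal the points one at a time, and consider the subspace of $\mathcal V$ vanishing at those already revealed. If it is nonzero, the next point lowers its dimension with probability at least $1-D/M$. Hence, except with probability $4^N\cdot2N^2/M$, evaluation at the $2d$ points is injective on every such $\mathcal V$. Each $\mathcal V$ has a basis of integer polynomials of norm at most $K$. In this basis, evaluation is an integer matrix of full column rank with entries of modulus at most $K$. Its Gram determinant is at least one, so its least singular value is at least $1/K$. This gives (P1).

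For (P2), note that $Q_{w,c}$ is unchanged when $w$ and $c$ are permuted together. We may therefore assume that $w$ lists the prescribed entries in a fixed order, then some conjugate pairs, and then real numbers. Fix $U$, $\xi$, $c$ and the number of pairs. Then $w$ is an affine function of $g-2$ real variables. Let
\[
B(w):=\{\zeta\in\Omega:\ K_0^2|Q_{w,c}(\zeta)|^2-\|Q_{w,c}\|^2<0\}.
\]
By Lemma \ref{lem-poly}(ii), $|B(w)|\le D$. The set $B(w)$ is determined by the signs of $M$ real polynomials of degree at most $2D$ in the $g-2$ variables. By Lemma \ref{lem-quoted}(ii), at most $(100DM)^{g-2}$ different sets arise. The inequality in (P2) fails only if $\zeta_1,\ldots,\zeta_{g-1}$ all lie in one of these sets, which has probability at most
\[
(100DM)^{g-2}(D/M)^{g-1}\le(10N)^{2N}/M.
\]
There are at most $2^NN^2(3\cdot4^N)^N$ choices of the fixed data. Since $N\ge4$, the sum of all the failure probabilities is at most $2^{6N^2}/M=2^{-N^2}$. \ep

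From now on the points $\zeta_j$ are fixed and satisfy the conclusions of Lemma \ref{lem-points}.

\subsection{Recovery of the product}

The next lemma is a version of Berlekamp--Welch decoding that tolerates small errors in all the values.

\begin{lemma}\label{lem-dec}
Let $U\subseteq I$ with $1\le g:=|U|\le d+1$, and put $\nu:=d+1-g$. From $U$ and rational numbers $v_g,\ldots,v_{2d}$, one can compute in polynomial time a polynomial ${\rm Dec}(U,v)\in\mathcal P_{D+1}$ such that
\[
\|{\rm Dec}(U,v)-h\|\le K\max_{g\le j\le2d}|v_j-h(\zeta_j)|
\]
for every $h\in\mathcal P_{D+1}$ that is nonzero at no more than $\nu$ nodes outside $U$.
\end{lemma}

\noindent{\bf Proof.} Let $\tau$ be the maximum on the right. The set $P:=(I\setminus U)\cup\{\zeta_g,\ldots,\zeta_{2d}\}$ has $D+2\nu+1$ elements. Put $v(i):=0$ for $i\in I\setminus U$ and $v(\zeta_j):=v_j$. The linear system
\[
\omega(z)=v(z)\sigma(z)\quad(z\in P),\qquad\sigma\in\mathcal P_{\nu+1},\quad\omega\in\mathcal P_{D+\nu+1},
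\]
has more unknowns than equations. Compute a nonzero solution. Then $\sigma\ne0$, since otherwise $\omega$ would have too many roots. Scale the solution so that the largest coefficient of $\sigma$ has modulus one.

On $P$ we have $\omega-h\sigma=(v-h)\sigma$, and $|v-h|\le\tau$ at $D+\nu+1$ or more points of $P$. Lemma \ref{lem-poly}(ii) gives $\|\omega-h\sigma\|\le K\tau$. Therefore
\[
|v(z)-h(z)|\,|\sigma(z)|\le K\tau\qquad\mbox{for all }z\in P.
\]
By the same lemma, $|\sigma|\ge1/K_0$ at all but at most $\nu$ points of $P$. Select the $D+1$ points of $P$ where $|\sigma|$ is largest, and let ${\rm Dec}(U,v)$ interpolate $v$ there. At these points $|v-h|\le K\tau$, so Lemma \ref{lem-poly}(ii) gives the claim. \ep

\subsection{Recovery of the factors}

Throughout this subsection, $U\subseteq I$ and $2\le g:=|U|\le d+1$. Define a bilinear map on $\mathcal P_m\times\mathcal P_n$ by
\[
\Psi_U(p,q):=\big(pq,\ (p'q)(\zeta_1),\ldots,(p'q)(\zeta_{g-1})\big).
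\]
We first invert $\Psi_U$ approximately when $pq$ is small at the nodes outside $U$. The roots of $pq$ may be multiple or arbitrarily close to each other.

\begin{lemma}\label{lem-factor}
For every moderate constant $\Lambda$ there are a number $\delta\ge1/K$ and a deterministic polynomial-time procedure with the following property. Let $(p,q)\in\mathcal P_m\times\mathcal P_n$ satisfy
\[
\Lambda^{-1}\le\|p\otimes q\|\le\Lambda,\qquad|p(i)q(i)|\le\delta\quad(i\in I\setminus U).
\]
Given $U$ and a rational $\psi$ with $\|\psi-\Psi_U(p,q)\|\le\delta$, the procedure returns a rational pair $(\hat p,\hat q)\in\mathcal P_m\times\mathcal P_n$ with $\|\hat p\otimes\hat q-p\otimes q\|\le\Lambda^{-1}$.
\end{lemma}

\noindent{\bf Proof.} Here $K$ may depend on $\Lambda$. Write $\delta=\rho^D$, where $\rho$ is the reciprocal of a moderate constant. We show that the error is at most $K\rho$ when $\rho$ is small enough, with $K$ independent of $\rho$. This proves the lemma. Put $h:=pq$ and write $\psi=(\hat h,\gamma_1,\ldots,\gamma_{g-1})$.

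{\bf Part 1.} We compute the roots. Let $\xi$ be a node where $|\hat h|$ is largest. Lemma \ref{lem-poly} gives $|h(\xi)|,|\hat h(\xi)|\ge1/K$, and hence $\xi\in U$. Let $h^\circ$ be $h$ minus its interpolant on $I\setminus U$. Then $h^\circ\in\mathcal P_{D+1}$ vanishes on $I\setminus U$, and $\|h^\circ-h\|\le K\delta$.

Every $f\in\mathcal P_{D+1}$ with $f(\xi)\ne0$ can be written as
\begin{equation}\label{factor}
f(z)=f(\xi)\prod_{i=1}^D\big(1+w_i(z-\xi)\big),
\end{equation}
where the $-w_i$ are the roots of the monic polynomial $z^Df(\xi+1/z)/f(\xi)$. For $f=h,h^\circ,\hat h$, these monic polynomials have coefficients bounded by $K$ and differ by at most $K\delta$. By Lemma \ref{lem-quoted}(iv), compute a vector $\hat w$, with rational real and imaginary parts, within $\rho$ of the vector belonging to $\hat h$. By Lemma \ref{lem-quoted}(iii), the vectors $w$ and $w^\circ$ belonging to $h$ and $h^\circ$ can be ordered so that $\|\hat w-w\|,\|\hat w-w^\circ\|\le K\rho$. All three vectors have norm at most $K$. It follows that
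\begin{equation}\label{Qlip}
\|Q_{\hat w,c}-Q_{w,c}\|+\|Q_{\hat w,c}-Q_{w^\circ,c}\|\le K\rho\qquad\mbox{whenever }\|c\|_\infty\le4^N.
\end{equation}
Moreover, $w^\circ$ is admissible for $(U,\xi)$, because $h^\circ$ is real and vanishes on $I\setminus U$.

{\bf Part 2.} We approximate $p'q$. Up to a scalar, $p$ is a product of some of the factors of $h$ in (\ref{factor}). If $c^*\in\{0,1\}^D$ marks these factors, then
\begin{equation}\label{cstar}
p'q=h(\xi)Q_{w,c^*}.
\end{equation}
Define the linear map $Lc:=(\hat h(\xi)Q_{\hat w,c}(\zeta_j))_{j<g}$, with values in $\mathbb C^{g-1}\cong\R^{2g-2}$. By (\ref{Qlip}) and (\ref{cstar}), $\|Lc^*-\gamma\|\le K_1\rho$ for a moderate constant $K_1$. Apply Lemma \ref{lem-quoted}(v) to the lattice and the target
\[
\Big\{\Big(c,\frac{Lc}{K_1\rho}\Big):\ c\in\mathbb Z^D\Big\},\qquad\Big(0,\frac{\gamma}{K_1\rho}\Big).
\]
The lattice point given by $c^*$ is within $\sqrt{D+1}$ of the target. We thus obtain $\hat c\in\mathbb Z^D$ whose lattice point is within $(2^{D/2}+1)\sqrt{D+1}\le4^N$ of that of $c^*$. Consequently $c:=\hat c-c^*$ satisfies $\|c\|_\infty\le4^N$ and $\|Lc\|\le K\rho$.

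The vector $c$ need not be zero, but its effect is small. Indeed, (\ref{Qlip}) gives $|Q_{w^\circ,c}(\zeta_j)|\le K\rho$ for $j<g$. By (P2), $\|Q_{w^\circ,c}\|\le K\rho$, and so $\|Q_{\hat w,c}\|\le K\rho$. Let $R$ be the polynomial whose coefficients are the real parts of those of $\hat h(\xi)Q_{\hat w,\hat c}$. Using (\ref{Qlip}) and (\ref{cstar}) again, we obtain
\[
\|R-p'q\|\le K\rho.
\]

{\bf Part 3.} We recover $p$ and $q$ by linear least squares. Rescale the pair, keeping $p\otimes q$ fixed, so that $p(\xi)=1$. Then $|q(\xi)|\ge1/K$, and both $\|p\|$ and $\|q\|$ lie in $[1/K,K]$. Every $f\in\mathcal P_m$ with $f(\xi)=1$ satisfies
\begin{equation}\label{wronsk}
\|f-p\|\le K\|f'p-fp'\|.
\end{equation}
To see this, take an interval of length $1/K$ around $\xi$ on which $1/2\le p\le3/2$. Integrating $(f/p)'=(f'p-fp')/p^2$ from $\xi$ gives $|f-p|\le K\|f'p-fp'\|$ on this interval. Interpolation at $m$ equally spaced points of it gives (\ref{wronsk}).

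Let $\hat p$ minimize $\|f'\hat h-fR\|$ over $f\in\mathcal P_m$ with $f(\xi)=1$. For every $f\in\mathcal P_m$,
\[
\|(f'\hat h-fR)-q(f'p-fp')\|\le K\rho\|f\|.
\]
Taking $f=p$ shows that the minimum is at most $K\rho$. Taking $f=\hat p$ and using Lemma \ref{lem-poly}(i) and (\ref{wronsk}), we get $\|\hat p-p\|\le K\rho(1+\|\hat p\|)$. For small enough $\rho$, this gives $\|\hat p-p\|\le K\rho$. Finally, let $\hat q$ minimize $\|\hat pf-\hat h\|$ over $f\in\mathcal P_n$. Then $\|\hat p(\hat q-q)\|\le2\|\hat pq-\hat h\|\le K\rho$, and Lemma \ref{lem-poly}(i) gives $\|\hat q-q\|\le K\rho$. Hence $\|\hat p\otimes\hat q-p\otimes q\|\le K\rho$. \ep

A tangent vector to the rank-one matrices is itself a difference of two matrices of rank at most one. For this reason, Lemma \ref{lem-factor} also controls the derivative of $\Psi_U$.

\begin{lemma}\label{lem-tangent}
For every moderate constant $\Lambda$ there is a moderate constant $\Lambda'$ with the following property. Let $(p,q)\in\mathcal P_m\times\mathcal P_n$ satisfy $\|p\|,\|q\|\in[\Lambda^{-1},\Lambda]$ and $|p(i)q(i)|\le1/\Lambda'$ for $i\in I\setminus U$. Then
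\[
\|\Psi_U(\dot p,q)+\Psi_U(p,\dot q)\|\ge\|(\dot p,\dot q)\|/\Lambda'
\]
for all $(\dot p,\dot q)\in\mathcal P_m\times\mathcal P_n$ with $\dot p\perp p$.
\end{lemma}

\noindent{\bf Proof.} The matrices $X_1:=\dot p\otimes q$ and $X_2:=-p\otimes\dot q$ are orthogonal. By homogeneity we may assume $\|X_1-X_2\|=1$, and then $\|(\dot p,\dot q)\|\le\Lambda$. Suppose that $|pq|\le\delta$ on $I\setminus U$ and that $\|\Psi_U(\dot p,q)-\Psi_U(-p,\dot q)\|\le\delta$. It suffices to reach a contradiction for small enough $\delta$, since we can then take $\Lambda'\ge\Lambda/\delta$.

Put $h_1:=\dot pq$ and $h_2:=-p\dot q$, so that $\|h_1-h_2\|\le\delta$. One of $X_1,X_2$ has norm at least $1/2$. By Lemma \ref{lem-poly}(i), both have norm in $[1/K_2,1]$ for a moderate constant $K_2\ge3$. The identity
\[
h_1^2=h_1(h_1-h_2)-(pq)(\dot p\dot q)
\]
shows that $|h_1|,|h_2|\le K\sqrt\delta$ on $I\setminus U$. Choose a rational $\psi$ within $\delta$ of $\Psi_U(\dot p,q)$. For small enough $\delta$, Lemma \ref{lem-factor} with the constant $K_2$ applies to both $(\dot p,q)$ and $(-p,\dot q)$, with the same input $(U,\psi)$. Its output is within $1/3$ of both $X_1$ and $X_2$. This contradicts $\|X_1-X_2\|=1$. \ep

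\subsection{The recovery algorithm}

We now combine the preceding lemmas. The only randomness is in the choice of the points $\zeta_j$, and one choice serves all signals.

\begin{theorem}\label{thm-upper}
There are absolute constants $c_1,c_2$ and a deterministic algorithm with the following property. Let $1\le s<m$ and $1\le t<n$. Let $\A$ be the tensor (\ref{design}), which has $2(s+t)-2$ measurements, with $\varepsilon=2^{-N^{c_1}}$ and with points satisfying the conclusions of Lemma \ref{lem-points}. Given these points, a rational vector $b$ and an integer $k\ge1$, the algorithm returns $(\hat x,\hat y)\in F$ such that
\begin{equation}\label{main}
\|\hat x\hat y^\top-xy^\top\|\le2^{N^{c_2}}\|\A xy-b\|+2^{-k}\|b\|\qquad\mbox{for all }(x,y)\in F.
\end{equation}
The number of bit operations is polynomial in $m+n$, $k$ and the bit length of $b$.
\end{theorem}

\noindent{\bf Proof.} By (P1) with $h_2=0$ and Lemma \ref{lem-poly}(i), we have $\max_j|(p_xq_y)(\zeta_j)|\ge\|xy^\top\|/K$ on $F$. The derivative terms in (\ref{design}) are at most $K\varepsilon\|xy^\top\|$. For small enough $\varepsilon$, therefore,
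\begin{equation}\label{norms}
K^{-1}\|xy^\top\|\le\|\A xy\|\le K\|xy^\top\|\qquad\mbox{for all }(x,y)\in F.
\end{equation}
If $b=0$, return $(e_1,0)$, where $e_1$ is the first unit vector. Otherwise rescale the data so that $\|b\|_\infty=1$.

Fix $(x,y)\in F$, and put $p:=p_x$, $q:=q_y$, $h:=pq$ and $\beta:=\|\A xy-b\|$. In Parts 1--4 we assume $\beta\le\varepsilon^{d+1}$. Then (\ref{norms}) gives $\|p\otimes q\|\in[1/K,K]$, and $|b_j-h(\zeta_j)|\le K\varepsilon$ for all $j$. The computations use only $b$ and fixed constants; the pair $(x,y)$ enters only their analysis.

{\bf Part 1.} We find the nodes where $h$ is visibly nonzero. For each $i\in I$, compute ${\rm Dec}(\{i\},b)$. Subtract from it its interpolant at the $N-d-1$ nodes where its modulus is smallest. This produces a sparse polynomial $h_i$. Among $h_1,\ldots,h_N$, let $\tilde h$ minimize the residual $\max_j|h_i(\zeta_j)-b_j|$.

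There is a node $i$ with $h(i)\ne0$. For this node, Lemma \ref{lem-dec} gives $\|{\rm Dec}(\{i\},b)-h\|\le K\varepsilon$. Since $h$ vanishes at $N-d-1$ or more nodes, the subtracted interpolant has norm at most $K\varepsilon$. Thus $h_i$, and hence $\tilde h$, has residual at most $K\varepsilon$. By (P1), $|\tilde h-h|\le K_3\varepsilon$ on $I$ for a moderate constant $K_3$. Define
\[
U:=\{i\in I:\ |\tilde h(i)|>K_3\varepsilon\},\qquad g:=|U|.
\]
Then $h$ is nonzero at every node of $U$. Hence $g\le d+1$, and $h$ is nonzero at no more than $d+1-g$ other nodes. Furthermore,
\begin{equation}\label{off}
|h(i)|\le2K_3\varepsilon\qquad(i\in I\setminus U).
\end{equation}
Since $\|h\|\ge1/K$, this bound cannot hold at $D+1=N-1$ nodes. So $g\ge2$.

{\bf Part 2.} We estimate $\Psi_U(p,q)$. For any rational pair $\bar u=(\bar p,\bar q)\in\mathcal P_m\times\mathcal P_n$, compute
\[
v_j:=b_j-\varepsilon^j(\bar p'\bar q)(\zeta_j)\quad(j\ge g),\qquad\hat h:={\rm Dec}(U,v),
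\]
\[
\psi(\bar u):=\Big(\hat h,\ \frac{b_1-\hat h(\zeta_1)}{\varepsilon},\ldots,\frac{b_{g-1}-\hat h(\zeta_{g-1})}{\varepsilon^{g-1}}\Big).
\]
Let $\alpha:=\|\bar p\otimes\bar q-p\otimes q\|$. By (\ref{design}), $|v_j-h(\zeta_j)|\le K\varepsilon^g\alpha+\beta$ for $j\ge g$. Lemma \ref{lem-dec} gives $\|\hat h-h\|\le K(\varepsilon^g\alpha+\beta)$. For $j<g$, the number $b_j-\hat h(\zeta_j)$ therefore differs from $\varepsilon^j(p'q)(\zeta_j)$ by at most $K(\varepsilon^g\alpha+\beta)$. Since $j\le g-1\le d$, division by $\varepsilon^j$ yields
\begin{equation}\label{obs}
\|\psi(\bar u)-\Psi_U(p,q)\|\le K\big(\varepsilon\|\bar p\otimes\bar q-p\otimes q\|+\varepsilon^{-d}\beta\big).
\end{equation}

{\bf Part 3.} We compute a starting point. Let $\eta$ be the reciprocal of a moderate constant. It will be chosen small enough first, and $\varepsilon\le\eta$ will then be chosen small enough in terms of $\eta$. By (\ref{obs}), $\psi(0,0)$ is within $K\varepsilon$ of $\Psi_U(p,q)$. In view of (\ref{off}), Lemma \ref{lem-factor} with $\Lambda=1/\eta$ produces $u_0=(p_0,q_0)$ with
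\[
\|p_0\otimes q_0-p\otimes q\|\le\eta.
\]
Rescale this pair so that $1\le\|p_0\|\le2$. Then $\|q_0\|\in[1/K,K]$. Multiplying the difference of the two matrices by $p_0^\top/\|p_0\|^2$ gives
\[
\Big\|q_0-\frac{\langle p,p_0\rangle}{\|p_0\|^2}\,q\Big\|\le\eta.
\]
Hence $\langle p,p_0\rangle\ne0$. Rescale $(p,q)$, keeping $p\otimes q$ fixed, so that $p-p_0\perp p_0$. Now $\|q-q_0\|\le\eta$. Projecting the first factor onto the orthogonal complement of $p_0$ gives $\|p-p_0\|\|q\|\le\eta$. Thus $u:=(p,q)$ satisfies
\[
u-u_0\in\mathcal E:=\{(\dot p,\dot q):\dot p\perp p_0\},\qquad\|u-u_0\|\le K_4\eta\le1
\]
for a moderate constant $K_4$. By (\ref{off}), $|p_0q_0|\le K\eta$ on $I\setminus U$. Let $J$ be the derivative of $\Psi_U$ at $u_0$, restricted to $\mathcal E$. By Lemma \ref{lem-tangent}, $J$ is injective and its pseudoinverse satisfies $\|J^+\|\le K$. This bound is independent of $\eta$ and $\varepsilon$.

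{\bf Part 4.} We refine the starting point. Let $u_{r+1}\in u_0+\mathcal E$ be obtained from
\[
u_r+J^+\big(\psi(u_r)-\Psi_U(u_r)\big)
\]
with rounding error at most $\varepsilon2^{-k}$. For this, round to a fixed dyadic grid and project orthogonally onto $u_0+\mathcal E$. Put $a_r:=\|u-u_r\|$, and suppose that $a_r\le K_4\eta$. Since $\Psi_U$ is bilinear, $\Psi_U(u)-\Psi_U(u_r)$ equals its derivative at $(u+u_r)/2$ applied to $u-u_r$. Hence
\[
\|\Psi_U(u)-\Psi_U(u_r)-J(u-u_r)\|\le K\eta a_r.
\]
Together with (\ref{obs}) and $J^+J(u-u_r)=u-u_r$, this gives
\[
a_{r+1}\le K(\eta+\varepsilon)a_r+K\varepsilon^{-d}\beta+\varepsilon2^{-k}.
\]
Choose $\eta$ so that the coefficient of $a_r$ is at most $1/2$ for all $\varepsilon\le\eta$. The last two terms sum to at most $K\varepsilon$, and we choose $\varepsilon$ so that this is at most $\eta/2$. By induction, $a_r\le K_4\eta$ for all $r$. After $r=k+\log_2(1/\varepsilon)$ steps,
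\[
a_r\le3\varepsilon2^{-k}+K\varepsilon^{-d}\beta.
\]

Evaluate the two polynomials of $u_r$ at the first $m$ nodes and the last $n$ nodes, respectively. Keep the $s$ entries of largest modulus in the first vector and the $t$ entries of largest modulus in the second. This at most doubles their distances to the sparse vectors represented by $p$ and $q$. Rescale the pair so that the first nonzero entry of the first vector is one. The result $(\hat x,\hat y)$ lies in $F$, and
\[
\|\hat x\hat y^\top-xy^\top\|\le Ka_r\le2^{-k}+K\varepsilon^{-d}\beta
\]
for small enough $\varepsilon$. This is (\ref{main}) in the case $\beta\le\varepsilon^{d+1}$.

{\bf Part 5.} We treat arbitrary data. The algorithm returns $(e_1,0)$ if one of its steps is undefined, or if an iterate exceeds the bound $\|u_r\|\le K$ established above. Neither event occurs when some feasible pair has $\beta\le\varepsilon^{d+1}$. In every case the output satisfies $\|\hat x\hat y^\top\|\le K$. For a pair with $\beta>\varepsilon^{d+1}$, (\ref{norms}) then gives
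\[
\|\hat x\hat y^\top-xy^\top\|\le K(1+\beta)\le K\varepsilon^{-d-1}\beta.
\]
We have imposed finitely many upper bounds on $\varepsilon$, each the reciprocal of a moderate constant. So $\varepsilon=2^{-N^{c_1}}$ satisfies them for an absolute constant $c_1$, and $K\varepsilon^{-d-1}\le2^{N^{c_2}}$ for an absolute constant $c_2$. This proves (\ref{main}).

The algorithm performs one root approximation, one lattice computation and polynomially many operations of rational linear algebra. All constants have polynomial bit length, and the rounding in Part 4 keeps the bit length of the iterates polynomial. The running time is therefore as stated. \ep

\begin{corollary}\label{cor}
The tensor of Theorem \ref{thm-upper} has rational entries of bit length polynomial in $m+n$, and it is identifiable. Let $(x,y)\in F$ be rational with $y\ne0$, and let $b=\A xy$. Then the unique optimal solution $(x,y)$ of (\ref{model}) can be computed exactly from $b$, in time polynomial in $m+n$ and the bit length of $(x,y)$.
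\end{corollary}

\noindent{\bf Proof.} The claim about the entries follows from (\ref{design}). Let $(x,y)$ and $(\bar x,\bar y)$ be real pairs in $F$. Apply (\ref{main}) to both, let $b$ tend to $\A xy$ through rational vectors, and let $k\to\infty$. This gives
\[
\|xy^\top-\bar x\bar y^\top\|\le2^{N^{c_2}}\|\A xy-\A\bar x\bar y\|,
\]
so $\A$ is identifiable.

For exact recovery, run the algorithm for $k=1,2,\ldots$. Each time, use continued fractions to round every entry of $\hat x\hat y^\top$ to a nearest fraction with denominator at most $2^{k/4}$. Stop when the rounded matrix lies in $\Sigma$ and has measurements $b$. By injectivity it is then $xy^\top$. By (\ref{main}), this happens once $k$ exceeds a polynomial in $m+n$ and the bit length of $(x,y)$. \ep

Theorem \ref{thm-lower}, Theorem \ref{thm-upper} and Corollary \ref{cor} combine into the following statement.

\begin{theorem}
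Let $m>2s$ and $n>2t$. For a positive integer $l$, the following are equivalent.
\begin{itemize}
\item[(i)] $l\ge2(s+t)-2$.
\item[(ii)] There is a continuous injective map $\Sigma\to\R^l$.
\item[(iii)] There is an identifiable tensor in $\R^{l\times m\times n}$.
\item[(iv)] There are rational matrices $H\in\R^{l\times m}$ and $G\in\R^{l\times n}$, with entries of polynomial bit length, such that every $xy^\top\in\Sigma$ can be recovered from $(Hx)\odot(Gy)$ to $k$ bits of relative accuracy in time polynomial in $m+n$ and $k$.
\end{itemize}
\end{theorem}

\section{Conclusion}\label{sect4}

For $m>2s$ and $n>2t$, the real sparse bilinear least squares problem needs exactly $2(s+t)-2$ measurements to have every signal as its unique optimal solution. With the same number of measurements, of blind deconvolution type, the solution can be computed in polynomial time. As in the linear case, efficiency costs no extra measurements when they can be designed.

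Three questions remain. Our construction covers all $s<m$ and $t<n$, but we have not shown that it is optimal when $m\le2s$ or $n\le2t$. The evaluation points are chosen at random, and we do not have a deterministic choice. Finally, it would be useful to know how small the noise amplification can be made at the minimal number of measurements.

\end{document}
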